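# The Exact Speed Limit of Lipschitz Continuous-Time Algorithms for High-Dimensional Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how fast a deterministic continuous-time algorithm can converge when its right-hand side is globally Lipschitz. Let the right-hand side have Lipschitz constant $\Lambda$ in the state and $\theta<1$ in the fed-back derivative, and let it be computable with $r$ rounds of oracle queries. If the remaining scale constants are subexponential in $\Lambda T$, running for time $T$ is equivalent to $(1+o(1))\,r\,c(\theta)\Lambda T$ rounds of parallel queries, where $c(\theta)$ is explicit and $c(0)=e$. We apply this to minimizing a smooth convex function plus an $M$-Lipschitz convex function under known linear constraints, using gradients and proximal operators. With a solution within distance $R$ and dimension at least $(\Lambda T)^5$, the minimax error is $(1+o(1))MR/(2r\,c(\theta)\Lambda T)$. An artificial system attains this constant, and a simple proximal flow with derivative feedback attains the optimal order. Corresponding bounds are proved for networks.**

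***Index Terms*— Nonsmooth convex optimization, continuous-time algorithm, derivative feedback, oracle complexity, distributed optimization.**

## I. Introduction

A nonsmooth convex problem can be solved by a differential equation with a Lipschitz right-hand side. Zeng and Chen [1] call such an equation a *smooth algorithm*. They construct one from the proximal operator and derivative feedback and prove that it converges; see [2] for an extension. No rate is given in [1], which raises the question of how fast any smooth algorithm can be.

Without a restriction on the vector field, this question has no answer. Accelerated flows [3], [4] can be sped up arbitrarily by changing the clock [5], and non-Lipschitz flows can converge in fixed time [6]. A Lipschitz constant $\Lambda$ fixes the clock, but the classical lower bounds [7] still do not apply, because a flow consults its oracle at a continuum of points. The worst-case error bound for Euler's method calls for exponentially many steps in $\Lambda T$, so discretization excludes only exponentially small errors.

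The closest earlier work is by Muehlebach and Jordan [8]. They linearize a class of autonomous gradient flows at a nondegenerate minimizer with condition number $\kappa$, and show that bounded characteristic roots limit the exponential rate to $O(1/\sqrt\kappa)$. That method does not cover nonsmooth costs, proximal operators or sublinear rates. In discrete time, lower bounds are known for parallel queries [9], proximal queries [10], [11], and networks [12], [13]. We know of no earlier result that transfers them to general Lipschitz flows.

This paper makes three contributions. The first is an equivalence between the running time of smooth algorithms and the number of rounds of parallel algorithms, with the exact conversion factor. It holds for any oracle, state dimension and norm. The second is the resulting minimax error in high dimension, with its leading constant, for the problem of [1] with a Lipschitz nonsmooth term and a Lipschitz gradient. A modification of the flow in [1] attains the optimal order. The third is an extension to networks.

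Several tools are borrowed. Picard iteration in a weighted norm underlies waveform relaxation [14], and the resulting propagation bound is analogous to that of Lieb and Robinson [15]. Simulating digital computation by differential equations is a familiar idea [16], although the construction below is designed to match the Picard bound. The hard instances adapt the randomly rotated chains of [10], [11].

Section II collects notation and known facts. Section III proves the equivalence, presents the algorithm and derives the optimal rate. Section IV treats distributed optimization, and Section V concludes.

## II. Mathematical Preliminaries

The norm on $\mathbb R^q$ is Euclidean. For a convex function $g$ and $\gamma>0$, the point $p=\mathrm{prox}_{\gamma g}(y)$ is characterized by

$$\gamma\,(g(p)-g(x))\le (y-p)^{\mathrm T}(p-x)\quad\text{for all }x. \tag{1}$$

The map $\mathrm{prox}_{\gamma g}$ is nonexpansive. If $g$ is $M$-Lipschitz, then $\mathrm{prox}_{\gamma g}(y)$ is $M$-Lipschitz in $\gamma\ge0$. In that case the Moreau envelope $g_\gamma$ satisfies $g-\gamma M^2/2\le g_\gamma\le g$. Its gradient $(y-\mathrm{prox}_{\gamma g}(y))/\gamma$ is $1/\gamma$-Lipschitz.

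*Lemma 2.1 ([17]):* Let $\varphi$ be convex with $L'$-Lipschitz gradient on a Euclidean space, and let $Z$ be the ball of radius $R$ about $0$. Started at $0$, the accelerated projected gradient method finds $x\in Z$ with $\varphi(x)-\min_Z\varphi\le 2L'R^2/K^2$ after $K$ gradient evaluations.

*Lemma 2.2 ([18]):* If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(|u^{\mathrm T}y|>t\|y\|)\le 2e^{-dt^2/2}$ for all $y$ and $t>0$.

For $\theta\in[0,1)$, define $c=c(\theta)$ by

$$\frac1{c(\theta)}=\max_{0<\alpha<1-\theta}\ \alpha\ln\frac1{\theta+\alpha}. \tag{2}$$

The function maximized is strictly concave. Let $\alpha$ be its maximizer and put $\nu=\theta+\alpha<1$. The definition and the stationarity condition give

$$\frac1{c\alpha}=\ln\frac1\nu=\frac\alpha\nu. \tag{3}$$

We have $c(0)=e$, and $c(\theta)\sim4/(1-\theta)^2$ as $\theta\to1$. The letter $C$ denotes positive constants that depend only on $\theta$.

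An algorithm learns about a problem $P$ through oracle queries. A *round* is a batch of queries chosen before any of its answers is seen. A map depending on $P$ has *depth $r$ and width $W$* if one deterministic procedure evaluates it, for every $P$, with $r$ rounds of at most $W$ queries. Procedures are Borel measurable and defined for all sequences of answers. Their computation is otherwise unrestricted.

A *digital algorithm with $k$ stages* starts from a fixed string $\sigma_0\in\{\pm1\}^m$, computes $\sigma_j=S_j(\sigma_{j-1})\in\{\pm1\}^m$ for $j=1,\dots,k$, and returns $\mathrm{out}(\sigma_k)$. The length $m$ is arbitrary, and $\mathrm{out}$ does not depend on $P$. Its depth and width are those of the maps $S_j$. At depth $r$ it uses $rk$ rounds.

## III. Speed Limit and Algorithm Design

### A. Problem Description

Consider

$$\min_{x\in\mathbb R^q}\ F(x)=f(x)+g(x),\qquad Ax=b. \tag{4}$$

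The constraint is feasible and known to the designer. After a translation and row operations, $b=0$ and $AA^{\mathrm T}=I$. Let $X=\ker A$, and let $\Pi$ be the orthogonal projector onto $X$.

*Assumption 3.1:* For known $L\ge0$ and $M,R>0$:

1) $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f(0)\|\le LR+M$;
2) $g$ is convex and $M$-Lipschitz;
3) problem (4) has a solution $x^*$ with $\|x^*\|\le R$.

The bound on $\nabla f(0)$ is a normalization, since it holds automatically for $f\circ\Pi$. Write $F^*=F(x^*)$. A query $(y,\gamma)$ returns $f(y)$, $\nabla f(y)$, $g(y)$ and $\mathrm{prox}_{\gamma g}(y)$.

*Definition 3.1:* A *smooth algorithm* on $[0,T]$ with parameters $(\Lambda,\theta,r,W,B)$, where $0\le\theta<1\le B$, is a system

$$\dot\xi=\Phi_P(t,\xi,\dot\xi),\qquad \xi(0)=0,\qquad \hat x=h(\xi(T)). \tag{5}$$

The state lies in a finite-dimensional normed space. This space and the readout $h$ are independent of $P$. For every $P$ in the problem class:

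(A1) $\|\Phi_P(t,\xi,v)-\Phi_P(t,\xi',v')\|\le\Lambda\|\xi-\xi'\|+\theta\|v-v'\|$;

(A2) $\Phi_P$ has depth $r$ and width $W$;

(A3) $h$ is $BR$-Lipschitz, $\|\Phi_P(t,0,0)\|\le B\Lambda$, and $\Phi_P$ is Lipschitz in $t$ with constant $B\Lambda^2(1+\|\xi\|)$.

Since $\theta<1$, equation (5) determines $\dot\xi$ as a Lipschitz function of $\xi$, so it has a unique solution. Throughout, $\tau=\Lambda T$.

*Remark 3.1:* The algorithm of [1] is

$$\dot x=\mathrm{prox}_g[x-\nabla f(x)-A^{\mathrm T}\lambda]-x,\qquad \dot\lambda=A(x+\dot x)-b.$$

After substituting for $\dot x$, it fits Definition 3.1 with $\theta=0$, $r=2$ and $W=1$. Condition (A3) prevents an algorithm from computing at a vanishing scale and magnifying the result for free. Only $\ln B$ will affect the number of rounds. ♦

### B. Running Time and Parallel Rounds

The following theorem holds for any problem class and any oracle.

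*Theorem 3.1:*

(i) Given a smooth algorithm and an integer $k\ge c\tau$, there is a digital algorithm with $k$ stages, depth $r$ and width at most $CWB^2\nu^{-3k}$ whose output $\tilde x$ lies in the range of $h$ and satisfies

$$\|\tilde x-\hat x\|\le CB^2R\,\nu^{\,k-c\tau}\quad\text{for every }P. \tag{6}$$

(ii) Conversely, take a digital algorithm with $k\le c\tau$ stages, depth $r$, width $W$, and outputs of norm at most $R'$. There is an autonomous smooth algorithm with parameters $(\Lambda,\theta,r,2kW,Ck(1+R'/R))$ that has the same output for every $P$. Its readout takes values in the span of the digital outputs.

*Proof:* Rescale time so that $\Lambda=1$ and $T=\tau$.

(i) Let $v=\dot\xi$. By (A1) and (A3),

$$\|v(t)\|\le B+\int_0^t\|v(s)\|\,\mathrm ds+\theta\|v(t)\|.$$

Since $\int_0^te^{s/\alpha}\mathrm ds\le\alpha e^{t/\alpha}$, it follows that $\sup_te^{-t/\alpha}\|v(t)\|\le B/(1-\nu)$. By (3), $e^{\tau/\alpha}=\nu^{-c\tau}$. Hence $v$ and $\xi$ are bounded by $CB\nu^{-c\tau}$. Applying (A1) and (A3) at two times shows that $v$ is Lipschitz with constant $CB^2\nu^{-c\tau}$.

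Take $J=\lceil CB^2\nu^{-3k}\rceil$, $\Delta=\tau/J$ and $t_i=i\Delta$. Because $\tau^2\nu^{-c\tau}\le C\nu^{-2k}$, a large enough constant in $J$ gives

$$\Big\|\xi(t_i)-\Delta\sum_{l<i}v(t_l)\Big\|\le\nu^k,\qquad 0\le i\le J.$$

Set $V_0^i=0$. In stage $j$, compute in parallel for $0\le i<J$

$$V_j^i=\Phi_P\Big(t_i,\ \Delta\sum_{l<i}V_{j-1}^l,\ V_{j-1}^i\Big), \tag{7}$$

and round the result to a fixed grid with error at most $\nu^k$. One stage has depth $r$ and width $JW$.

Let $\varepsilon_j=\max_ie^{-t_i/\alpha}\|V_j^i-v(t_i)\|$. Using (A1) and $\Delta\sum_{l<i}e^{t_l/\alpha}\le\alpha e^{t_i/\alpha}$, we obtain

$$\varepsilon_j\le(\alpha+\theta)\varepsilon_{j-1}+2\nu^k.$$

Thus $\varepsilon_j\le CB\nu^j$ for $j\le k$. In particular, the stored values are bounded uniformly in $P$, so strings of a fixed length can hold them. Finally,

$$\Big\|\Delta\sum_{i<J}V_k^i-\xi(\tau)\Big\|\le\alpha e^{\tau/\alpha}\varepsilon_k+\nu^k\le CB\nu^{k-c\tau}.$$

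Applying $h$ to the sum gives (6).

(ii) Use the maximum norm. For $y\in\mathbb R^m$ put

$$\phi(y)=\min_i|y_i|,\qquad \Psi_j(y)=\phi(y)\,S_j(\operatorname{sign}y),$$

where $\operatorname{sign}0=1$. The map $\Psi_j$ is $1$-Lipschitz, whatever $S_j$ is. If $y$ and $y'$ have the same signs, this holds because $\phi$ is $1$-Lipschitz. If their signs differ in coordinate $i$, then

$$\|\Psi_j(y)-\Psi_j(y')\|\le\phi(y)+\phi(y')\le|y_i-y_i'|. \tag{8}$$

Consider the cascade

$$\dot\xi_1=S_1(\sigma_0),\qquad \dot\xi_j=\Psi_j(\xi_{j-1})+\theta\,\Psi_j(\dot\xi_{j-1}),\quad 2\le j\le k. \tag{9}$$

It satisfies (A1). All its components can be evaluated in parallel from $(\xi,v)$, so it has depth $r$ and width $2kW$.

We have $\Psi_j(w\sigma_{j-1})=w\sigma_j$ for $w\ge0$. The solution is therefore $\xi_j(t)=w_j(t)\sigma_j$, where $w_1=t$ and $w_j=\theta w_{j-1}+\int_0^tw_{j-1}$. With $n=k-1$,

$$w_k(t)=\sum_{i=0}^{n}\binom ni\theta^{\,n-i}\frac{t^{i+1}}{(i+1)!}.$$

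We claim that $w_k(\tau)\ge1/(Ck)$. This is clear for $k=1$. Otherwise put $t_0=n/c\le\tau$. By (3), $\nu^ne^{t_0/\alpha}=1$, so

$$\binom ni\theta^{\,n-i}\frac{t_0^i}{i!}=\left[\binom ni\Big(\frac\alpha\nu\Big)^i\Big(\frac\theta\nu\Big)^{n-i}\right]\left[e^{-t_0/\alpha}\frac{(t_0/\alpha)^i}{i!}\right].$$

The two factors are binomial and Poisson probabilities. By (3) they have the same mean, $n\alpha/\nu=t_0/\alpha$. At the integer part of this mean, each is at least $1/(C\sqrt n)$ by Stirling's formula. Since $t_0/(i+1)\ge1/(2c)$ and $w_k$ is increasing, the claim follows.

Define

$$h(\xi)=\min\{1,\phi(\xi_k)/w_k(\tau)\}\ \mathrm{out}(\operatorname{sign}\xi_k).$$

The argument for (8) shows that $h$ is $CkR'$-Lipschitz, and $h(\xi(\tau))=\mathrm{out}(\sigma_k)$. ■

*Remark 3.2:* Lipschitz continuity cannot be weakened to Hölder continuity of any exponent $\zeta\in(0,1)$. In (9), take $\theta=0$, replace $\phi$ by $\phi^\zeta$, and halve the right-hand sides. The field then has Hölder constant at most $1$. Up to time $2/(1-\zeta)$, induction shows that every $w_j$ dominates $((1-\zeta)t/2)^{1/(1-\zeta)}$, which solves $\dot w=w^\zeta/2$. Any number of stages is therefore completed by that time, with an $R'$-Lipschitz readout. ♦

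### C. Optimization Algorithm

The cascade (9) proves sharpness, but it is not a practical design. A modification of the flow in [1] already attains the optimal order. Let

$$\bar f=f\circ\Pi,\qquad s=t+2,\qquad H=T+2,\qquad \gamma=(L+MH/R)^{-1}.$$

Starting from zero, run

$$\dot z=\mathrm{prox}_{\gamma sg}\big[z-\gamma s(\nabla\bar f(x)+A^{\mathrm T}\lambda)\big]-z, \tag{10a}$$

$$\dot\lambda=\frac{Ms}{RH}\,A(z+\dot z), \tag{10b}$$

$$\dot x=\frac2s\,(z+\dot z-x), \tag{10c}$$

and return $\hat x=\Pi x(T)$. The averaging and the horizon-dependent gains follow accelerated primal-dual methods [4], [19]. What matters here is that the Lipschitz constant does not grow with $T$.

*Theorem 3.2:* Under Assumption 3.1, system (10) is a smooth algorithm in the Euclidean state $\xi=(sx/R,\,z/R,\,\lambda/M)$, with $\Lambda=6$, $\theta=0$, $r=2$, $W=1$ and $B=O(H)$. Moreover,

$$F(\hat x)-F^*\le\frac{5LR^2}{(T+2)^2}+\frac{6MR}{T+2}.$$

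*Proof:* Let $p=z+\dot z$ be the proximal point in (10a). Then

$$\dot\xi=\Big(\frac{2p}R-\frac{\xi_1}s,\ \ \frac pR-\xi_2,\ \ \frac sH\frac{Ap}R\Big).$$

Since $\gamma L\le1$ and $\gamma sM\le R$, the map $\xi\mapsto p/R$ is $\sqrt3$-Lipschitz. The field thus has Lipschitz constant at most $\sqrt{18}+1<6$. Also $\gamma(LR+2M)\le R$. Hence $\|p\|\le sR$ at $\xi=0$, and $p/R$ is $(1+\|\xi_1\|)$-Lipschitz in $t$. This gives (A3).

For $\|\bar\lambda\|\le M$, define

$$\begin{aligned}V(t)={}&s^2\big(\bar f(x)-F^*+\bar\lambda^{\mathrm T}Ax\big)+4g(0)+\int_0^t2s\,g(p)\\&+\frac1\gamma\|z-x^*\|^2+\frac{RH}M\|\lambda-\bar\lambda\|^2.\end{aligned}$$

Differentiating along (10) gives

$$\dot V=2s\big[\bar f(x)+\nabla\bar f(x)^{\mathrm T}(p-x)+g(p)-F^*+\lambda^{\mathrm T}Ap\big]+\frac2\gamma(z-x^*)^{\mathrm T}(p-z).$$

By (1) and convexity of $\bar f$, the bracket is at most $(z-p)^{\mathrm T}(p-x^*)/(\gamma s)$. Therefore $\dot V\le-2\|\dot z\|^2/\gamma\le0$.

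Since $F(0)-F^*\le LR^2+2MR$, we have $V(0)\le5LR^2+6MRH$. By (10c), $H^2x(T)=\int_0^T2sp$. Jensen's inequality and the best choice of $\bar\lambda$ give

$$V(T)\ge H^2\big(\bar f(x(T))+g(x(T))+M\|Ax(T)\|-F^*\big)\ge H^2(F(\hat x)-F^*).$$

The bound follows from $V(T)\le V(0)$. ■

### D. Optimal Convergence Rate

We first construct the hard instances. Let $u_1,\dots,u_K\in\mathbb R^d$ be orthonormal, $\delta>0$ and $a=R/\sqrt K$. For $y\in\mathbb R^d$ write $y_j=u_j^{\mathrm T}y$, and set $y_0=a$. For $i=1,2$ define

$$\Omega_i=\{y:\ \|y\|\le R,\ \ |y_j-y_{j-1}|\le\delta\ \text{ for }1\le j\le K,\ j\equiv i\ (\mathrm{mod}\ 2)\}.$$

Both sets contain $a\sum_ju_j$. Let $d_i(y)=\mathrm{dist}(y,\Omega_i)$.

*Lemma 3.1:* Suppose a deterministic procedure requests $Q$ projections onto $\Omega_1$ or $\Omega_2$, according to a fixed schedule, and returns $\hat y$. Suppose each request to $\Omega_i$ has a fixed *level* $l\in\{0,\dots,K-1\}$ with $l\equiv i\pmod2$, and that the submitted point depends only on earlier answers of level at most $l$. If

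$$d\ge K+8R^2\delta^{-2}\ln(4K(Q+1)), \tag{11}$$

then for some choice of $u_1,\dots,u_K$,

$$|\hat y_K|\le\frac{\delta\|\hat y\|}{2R},\qquad d_1(\hat y)+d_2(\hat y)\ge\frac RK-\frac{(K+1)\delta}{\sqrt K}. \tag{12}$$

*Proof:* Draw the frame uniformly at random. Let $\Omega_i^l\supset\Omega_i$ be defined by the ball and the constraints with $j\le l$ only. Consider a surrogate run in which a request of level $l$ is answered by projecting onto $\Omega_i^l$. By induction, its answer $p$ depends only on $u_1,\dots,u_l$, and $\|p\|\le R$. The surrogate output depends only on $u_1,\dots,u_{K-1}$.

Given $u_1,\dots,u_l$, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. By Lemma 2.2, (11) and a union bound, the following hold together with probability at least $1/2$:

- every answer $p$ of level $l$ has $|p_j|\le\delta/2$ for all $j>l$;
- the surrogate output satisfies the first inequality in (12).

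Fix such a frame. By parity, each constraint omitted from $\Omega_i^l$ has $j\ge l+2$, so $p$ satisfies it. Thus $p\in\Omega_i$, and $p$ is the true projection. The true and surrogate runs coincide.

If $\|\hat y\|>2R$, the second inequality is immediate. Otherwise $|\hat y_K|\le\delta$, and so

$$\sum_{j=1}^K\big(|\hat y_j-\hat y_{j-1}|-\delta\big)_+\ge a-(K+1)\delta.$$

The terms with $j\equiv i$ involve disjoint coordinates. Comparing $\hat y$ with its projection onto $\Omega_i$ and applying the Cauchy–Schwarz inequality bounds their sum by $\sqrt K\,d_i(\hat y)$. ■

The next lemma supplies matching discrete methods. Part (i) is Nesterov's smoothing [20]. Part (ii) combines the over-relaxed method of partial inverses [21], [22] with a gradient requested one round in advance.

*Lemma 3.2:* Under Assumption 3.1 there are digital algorithms of depth $1$ and width $2$, with outputs in $X$ of norm $O(R)$, that have:

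(i) $K$ stages and error at most $2LR^2/K^2+2MR/K+\epsilon$, for any prescribed $\epsilon>0$;

(ii) $(1+o(1))K$ stages and error at most $(1+o(1))MR/(2K)$, as $K\to\infty$ with $L,M,R$ fixed.

*Proof:* We describe the methods in exact arithmetic. Their updates are Lipschitz and their iterates are bounded, uniformly over the class. Sufficiently fine rounding therefore changes the error by an arbitrarily small amount.

(i) Apply Lemma 2.1 on $X$ to $f+g_\gamma$ with $\gamma=2R/(MK)$.

(ii) Use (i) for $\lceil K^{3/4}\rceil$ stages to obtain $x_0\in X$ with $F(x_0)-F^*=O(K^{-3/4})$. Put

$$\gamma=R/M,\qquad a_j=\sqrt K+j,\qquad \rho=2-16\gamma L/\sqrt K,$$

with $K$ so large that $\rho\ge1$. Start from $z_0=0$ and $y_0=a_0x_0/a_1$. For $0\le j<K$ compute the vectors

$$\begin{aligned}p_j&=\mathrm{prox}_{\gamma g}(z_j-\gamma\Pi\nabla f(y_j)),& e_j&=\Pi(z_j-p_j)+(I-\Pi)p_j,\\ z_{j+1}&=z_j-\rho e_j,& x_{j+1}&=(a_jx_j+\Pi p_j)/a_{j+1},\\ y_{j+1}&=(a_jx_j+2\Pi z_j)/a_{j+2}.\end{aligned}$$

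The point $y_{j+1}$ does not depend on $p_j$, so one round yields both $p_j$ and $\nabla f(y_{j+1})$.

Let $\ell_j(x)=f(y_j)+\nabla f(y_j)^{\mathrm T}(\Pi x-y_j)$. Take $w\perp X$ with $\|w\|\le M$, and put $\bar z=x^*+\gamma w$, so that $\|\bar z\|^2\le2R^2$. By (1) and $\ell_j(x^*)\le f(x^*)$,

$$\begin{aligned}\gamma\big[g(p_j)+\ell_j(p_j)-F^*-w^{\mathrm T}p_j\big]&\le(z_j-p_j)^{\mathrm T}(p_j-x^*)-\gamma w^{\mathrm T}p_j\\&=e_j^{\mathrm T}(z_j-\bar z)-\|e_j\|^2\\&=\frac{\|z_j-\bar z\|^2-\|z_{j+1}-\bar z\|^2}{2\rho}-\frac{2-\rho}2\|e_j\|^2.\end{aligned} \tag{13}$$

With $e_{-1}=0$, the updates give $a_{j+1}(x_{j+1}-y_j)=-\Pi(e_j+(1+\rho)e_{j-1})$. Smoothness and convexity of $f$ then yield

$$a_{j+1}f(x_{j+1})\le a_jf(x_j)+\ell_j(p_j)+\frac L{2\sqrt K}\big(4\|e_j\|^2+12\|e_{j-1}\|^2\big). \tag{14}$$

Divide (13) by $\gamma$, add (14), and sum over $j<J$, where $J\le K$. By the choice of $\rho$, the terms $\|e_j\|^2$ have a nonpositive total.

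Let $\bar p=(a_0x_0+\sum_{j<J}p_j)/a_J$, so that $\Pi\bar p=x_J$. Choose $w$ with $-w^{\mathrm T}\bar p=M\|\bar p-x_J\|$. Then $g(\bar p)-w^{\mathrm T}\bar p\ge g(x_J)$, and Jensen's inequality gives

$$a_J(F(x_J)-F^*)+\frac{\|z_J-\bar z\|^2}{2\rho\gamma}\le a_0(F(x_0)-F^*)+\frac{MR}\rho=(1+o(1))\frac{MR}2.$$

Taking $J=K$ proves the error bound. The same inequality bounds every $z_J$ by $O(R)$, and hence also every $e_j$, $\Pi p_j$ and $x_j$. ■

Define the minimax error

$$\mathcal E=\sup_A\ \inf\ \sup_{f,g}\ \big(F(\hat x)-F^*\big).$$

The infimum is over smooth algorithms with parameters $(\Lambda,\theta,r,W,B)$ and readout in $X$. The inner supremum is over Assumption 3.1.

*Theorem 3.3:* Fix $r$ and $\theta$. Let $\tau=\Lambda T\to\infty$, with

$$\tau^2\le B\le e^{o(\tau)},\qquad \tau^2\le W\le e^{o(\tau)},\qquad q\ge\tau^5, \tag{15}$$

and put $N=r\,c(\theta)\Lambda T$.

(i) Uniformly in $L$, $M$ and $R$,

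$$(1-o(1))\Big(\frac{MR}{2N}+\frac{LR^2}{8N^2}\Big)\le\mathcal E\le(2+o(1))\Big(\frac{MR}N+\frac{LR^2}{N^2}\Big).$$

(ii) For fixed $L$, $M$ and $R$,

$$\mathcal E=(1+o(1))\,\frac{MR}{2\,r\,c(\theta)\,\Lambda T}.$$

*Proof:* For the upper bounds, group the stages of Lemma 3.2 into $\lfloor c\tau\rfloor$ blocks of $r$ and apply Theorem 3.1(ii). The resulting width and scale constant are $O(\tau)$, which (15) allows.

For the lower bound, let $q=2d$; if $q$ is odd, constrain one extra coordinate to be zero. Write $x=(x^1,x^2)$ and take $A=[I,\,-I]/\sqrt2$. Feasible points have the form $(y,y)/\sqrt2$. Set

$$f(x)=\frac L4\sum_{i=1}^2d_i(\sqrt2x^i)^2,\qquad g(x)=\frac M2\sum_{i=1}^2d_i(\sqrt2x^i).$$

Assumption 3.1 holds, and $F^*=0$. Each oracle answer is determined by one projection onto each $\Omega_i$. At a feasible point,

$$F\ge\frac M2\big(d_1(y)+d_2(y)\big)+\frac L8\big(d_1(y)+d_2(y)\big)^2. \tag{16}$$

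Given a smooth algorithm, apply Theorem 3.1(i) with $k=(1+o(1))c\tau$, chosen so that the right side of (6) is at most $R/\tau^2$. The digital algorithm makes $Q=e^{O(\tau)}$ projections in $rk$ rounds.

Put $K=rk+1$ and $\delta=R\tau^{-7/4}$. A request to $\Omega_i$ in round $j$ is given the level in $\{j-1,j\}$ that has the parity of $i$. Earlier rounds have levels at most $j-1$, as Lemma 3.1 requires. The right side of (11) is $O(\tau^{9/2})$, so (11) holds for large $\tau$.

For some frame, the digital output therefore has $d_1+d_2\ge(1-o(1))R/N$. Distance functions are $1$-Lipschitz, so the output of the smooth algorithm satisfies the same bound. Now apply (16). ■

*Remark 3.3:* The lower bound holds a fortiori for smaller $B$ and $W$. Hence (10), with time rescaled by $\Lambda/6$, is optimal up to a constant factor. The exact constant is attained here only by (9), which uses the maximum norm, a large state and $O(\tau)$ parallel queries. ♦

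The same argument limits exponential rates. The next result extends the $O(1/\sqrt\kappa)$ barrier of [8] to all smooth algorithms in sufficiently high dimension, without linearization.

*Corollary 3.1:* Consider unconstrained minimization of $\mu$-strongly convex functions with $L$-Lipschitz gradient and $\|x^*\|\le R$, using values and gradients. Fix $r$, $\theta$ and $\kappa=L/\mu>1$. Put $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and assume $\omega^r>\nu$. Let $\tau\to\infty$ with $B=e^{o(\tau)}$, and let $q$ be sufficiently large in terms of all the parameters. Then every smooth algorithm has an instance with

$$\|\hat x-x^*\|\ge Re^{-(\beta+o(1))\Lambda T},\qquad \beta=\frac{rc\,\ln(1/\nu)\ln(1/\omega)}{\ln(\omega^r/\nu)}.$$

As $\kappa\to\infty$, $\beta\sim2rc/\sqrt\kappa$.

*Proof:* Take $K=rk+1$ and

$$f(y)=\frac\mu2\|y\|^2+\frac{L-\mu}4\big(d_1(y)^2+d_2(y)^2\big).$$

First set $\delta=0$ and omit the ball constraints. Then $d_1^2+d_2^2=(y_1-a)^2+\frac12\sum_{j\ge2}(y_j-y_{j-1})^2$. The stationarity equations show that $y_j^*$ is proportional to $\omega^j+\omega^{2K+1-j}$, with $(1-1/\kappa)a/2\le y_1^*<a$. Thus $0<y_j^*<a$ and $y_K^*\ge c_\kappa\omega^Ka$ for some $c_\kappa>0$.

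Both projections of $y^*$ have coordinates in $[0,a]$, so they lie in the ball. Restoring the ball constraints therefore leaves the minimizer unchanged. For $\delta>0$, the minimizer lies in the span of the $u_j$ by symmetry, and it tends to $y^*$ as $\delta\to0$. Choose $\delta\le y_K^*/4$, independently of the frame and the dimension, so that the minimizer has norm at most $R$ and $K$th coordinate at least $y_K^*/2$.

By the first inequality in (12), a digital algorithm with $rk$ rounds has error at least $y_K^*/4$ for some frame. The right side of (6) is at most $y_K^*/8$ for a choice

$$k=(1+o(1))\,c\tau\,\frac{\ln(1/\nu)}{\ln(\omega^r/\nu)}.$$

The smooth algorithm then has error at least $y_K^*/8$, which is the stated bound. ■

## IV. Application to Distributed Optimization

Let $n\ge2$ agents communicate over a connected undirected graph with distances $D_{ij}$ and diameter $D$. They are to solve

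$$\min_{x\in\mathbb R^q}\ F(x)=\sum_{i=1}^n\big(f^i(x)+g^i(x)\big). \tag{17}$$

*Assumption 4.1:* The graph and the following constants are fixed and known.

1) Each $f^i$ is convex with $L$-Lipschitz gradient, and $\|\nabla f^i(0)\|\le G$.
2) Each $g^i$ is convex and $M_i$-Lipschitz, and $M=\sum_iM_i>0$.
3) Problem (17) has a solution of norm at most $R$.

A smooth algorithm is *distributed* if its state consists of one block per agent, and the $i$th block of $\Phi_P$ is computed from:

- the time, and the states and derivatives of agent $i$ and its neighbors;
- $r$ rounds of at most $W$ queries to $(f^i,g^i)$.

Each agent reads an output $\hat x_i$ from its own block. The error is $\max_iF(\hat x_i)-F^*$. The distributed algorithm of [1] has this form; a small weight on its multipliers in the state norm makes $\theta<1$.

*Theorem 4.1:* Let Assumption 4.1 hold, fix $r$ and $\theta$, and let $\Lambda T\to\infty$ under (15).

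(i) Every distributed smooth algorithm has worst-case error at least

$$(1-o(1))\,\frac{R\,\max_{i,j}D_{ij}\min\{M_i,M_j\}}{c(\theta)\Lambda T}.$$

(ii) Some distributed smooth algorithm has worst-case error at most

$$(1+o(1))\,\frac{DMR}{2c(\theta)\Lambda T}.$$

*Proof:* Call a digital algorithm distributed if, in each stage, every agent reads its own and its neighbors' strings and then makes $r$ local rounds of queries. Both parts of Theorem 3.1 preserve this structure. In (7), each block uses only neighboring blocks from the preceding stage. In (9), agent $i$ takes the minimum $\phi$ over its own and its neighbors' coordinates, and in its readout over its own coordinates. Estimate (8) and the solution $w_j(t)\sigma_j$ are unchanged.

(i) Label a maximizing pair of agents $1$ and $2$. Give agent $i\in\{1,2\}$ the cost $g^i=\min\{M_1,M_2\}\,d_i$, and set all other costs to zero. Choose $k$ and $\delta$ as in Theorem 3.3, and put $K=\lceil k/D_{12}\rceil+1$.

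A query by agent $i$ in stage $j$ is given the level in $\{\lceil j/D_{12}\rceil-1,\ \lceil j/D_{12}\rceil\}$ that has the parity of $i$. An agent's own levels never decrease. The query can depend on the other agent's answers only up to stage $j-D_{12}$, and those have level at most $\lceil j/D_{12}\rceil-1$.

Lemma 3.1 therefore gives $d_1+d_2\ge(1-o(1))RD_{12}/(c\tau)$ at the digital output of agent $1$. Estimate (6) transfers this bound to the smooth algorithm.

(ii) We may assume all $M_i>0$, by increasing any zero value by $o(1)$. Give $\mathbb R^{nq}$ the inner product $\sum_i(M_i/M)x_i^{\mathrm T}y_i$, and let $X$ be the consensus subspace. Then $\sum_ig^i(x_i)$ is $M$-Lipschitz, and its proximal operator separates across agents. The smooth part has an $nL$-Lipschitz gradient on $X$, which is all that the proof of Lemma 3.2 uses.

Every agent runs a copy of the method in Lemma 3.2(ii). After each round, the local answers are relayed to all agents in $D$ stages. Thus $\lfloor c\tau\rfloor$ stages allow $K=(1-o(1))c\tau/D$ iterations. Theorem 3.1(ii) completes the proof. ■

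*Remark 4.1:* On every connected graph, the two bounds coincide when two agents at distance $D$ each have $M_i=M/2$. For equal $M_i$ they differ by the factor $n/2$. Neither bound depends on the number $r$ of local rounds. Exchanging derivatives does change them, by replacing $e$ with $c(\theta)$, but for $\theta<1$ it cannot improve the order $1/T$. ♦

## V. Conclusion

With subexponential scale constants, a globally Lipschitz algorithm with derivative feedback can complete $c(\theta)\Lambda$ stages of a parallel computation per unit time, and asymptotically no more. This equivalence gives the high-dimensional minimax error for linearly constrained composite problems with a Lipschitz nonsmooth term, including the leading constant. It also limits exponential rates and distributed algorithms. A proximal flow with derivative feedback attains the optimal order. The exact constant for flows restricted to one query per round, or to a Euclidean state norm, remains open.
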